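# BOUNDED MINIMAX REGRET UNDER THE MEAN-VARIANCE OF TOTAL REWARD WITH NON-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider multi-armed bandits in which the mean-variance of the total reward is compared with that of the best single arm. Vakili and Zhao stated a linear lower bound on the worst-case regret over general reward distributions. We show that on natural classes this regret does not grow at all. Suppose that the number of arms is fixed, the horizon is known, the means lie in a known bounded interval, and the arms share a known noise law with finite variance $\sigma^2$ and Fisher information $I$. Then the minimax regret stays bounded if and only if the noise is not Gaussian, and it tends to zero if and only if $I=\infty$. For long horizons it is of order $\rho^2/\min\{\kappa,\kappa^2\}$, up to factors depending only on the number of arms, where $\rho$ is the risk tolerance and $\kappa^2=\sigma^2I-1$. We also obtain bounded regret for unknown symmetric noise laws under moment conditions, provided that the means are close and their differences control those of the variances.

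***Index Terms*—** Multi-armed bandit, mean-variance, minimax regret, Fisher information, Pitman estimator.

## 1. INTRODUCTION

### 1.1. The Mean-Variance of Total Reward

A player makes $T$ plays among $K$ arms with unknown reward distributions and collects a total reward $S$. In the second risk model of Vakili and Zhao [1], the cost is $\operatorname{Var}S-\rho\,\mathbb ES$, with $\rho>0$. Regret is the excess of this cost over that of the best single arm.

Theorem 3 of [1] states that the finite-time (worst-case) regret of every policy is $\Omega(T)$. The explanation given there is that a policy which learns has random play counts, and these add variance to $S$.

Random play counts can also remove variance, if they are negatively correlated with the reward noise. This covariance is missing from the regret expression in [1, Lemma 3]. We determine how much it is worth to a player who does not know the means.

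### 1.2. Main Results

Let the means lie in $[0,B]$, and let the arms share a known noise law with variance $\sigma^2\in(0,\infty)$ and Fisher information $I\le\infty$. Put

$$\kappa=\sqrt{\sigma^2I-1},\qquad q(\kappa)=\max_{0\le y\le1}(2\kappa y-y^2)=\begin{cases}\kappa^2,&\kappa\le1,\\ 2\kappa-1,&\kappa\ge1.\end{cases}$$

We have $\kappa=0$ exactly when the noise is Gaussian. For fixed $K\ge2$ and known $T$, Theorems 1 and 2 show that the minimax regret $R^*(T)$ satisfies

$$\frac{(K-1)\rho^2}{4q(\kappa)}\le\liminf_{T\to\infty}R^*(T)\le\limsup_{T\to\infty}R^*(T)\le\frac{10^7K^2\rho^2}{q(\kappa)},\tag{1}$$

with $1/0=\infty$ and $1/\infty=0$. Any departure from Gaussian noise therefore makes the regret bounded. For comparison, the risk-neutral minimax regret of the same model is $\Omega(\sqrt T)$ whenever $I<\infty$, by the usual two-point argument.

The mechanism is as follows. With non-Gaussian noise, differences between rewards of the same arm reveal part of the accumulated noise, even though the means are unknown. Take two arms with a gap $\Gamma\le T^{-1/2}$. The better arm can be guessed with an advantage of order $\Gamma\sqrt T$. The player favors that arm after bad luck and the other arm after good luck. This lowers the variance by a multiple of $(\Gamma T)^2$, while the loss in the mean costs at most $\rho\Gamma T$. The difference is bounded above.

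Section 4 treats a class with unknown and unequal noise laws. There the expression of [1, Lemma 3] can be linear for every policy, while the actual regret is bounded.

These results do not contradict a linear bound over the class of all reward distributions. They show how completely it can fail on subclasses.

### 1.3. Related Work

The closest work is [1] and its companion [2]. The later paper [3] describes lower bounds for the total-reward model as open, and proves a linear bound for a different criterion, the sum of per-round mean-variances. The mean-variance of the observations, treated in [4, 5], is different again. We know of no earlier bounded minimax regret result for the total-reward criterion.

Chen and Lu [6] prove a trade-off between risk-neutral regret and the standard deviation of the play counts. Chen, Epstein and Zhang [7] study known arms under a mean-variance criterion that penalizes only the martingale part of $S$. Neither criterion contains the covariance used here.

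Several ingredients are borrowed. That feedback can reduce the variance of a terminal payoff is familiar from portfolio theory with known models [8]. Kagan, Linnik and Rao [9] characterized the Gaussian law by the absence of regression of the sample mean on the residuals. Lemma 5 below is a consequence of work by Port and Stone [10]. Lane [11] used ancillary statistics to guide adaptive designs, with estimation as the goal. Our lower bound integrates by parts against a prior, as in the van Trees inequality [12].

## 2. PRELIMINARIES

### 2.1. Notations and Assumptions

Arm $i$ has mean $\mu_i$, finite variance $\sigma_i^2$ and mean-variance $\xi_i=\sigma_i^2-\rho\mu_i$. Let $\xi_*=\min_i\xi_i$ and $\Delta_i=\xi_i-\xi_*$. At time $t$ the policy plays arm $\pi(t)$ and receives $\mu_{\pi(t)}+\varepsilon_t$. Policies may be randomized and may depend on $T$. The regret, as in [1, (15)], is

$$R_\pi(T)=\operatorname{Var}S-\rho\,\mathbb ES-T\xi_*.$$

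The benchmark is the best single arm, so regret can be negative.

Write $\tau$ for the vector of play counts, $M=\sum_t\varepsilon_t$ for the total noise, and $\mathbf 1$ for the all-ones vector. Let $u$ be the projection of $\mu$ orthogonal to $\mathbf 1$. The Euclidean norm is $|\cdot|$. To *round* a vector with an integer sum is to replace it, by a fixed rule, with an integer vector of the same sum, moving each coordinate by at most one.

In the *location model*, the $\varepsilon_t$ are i.i.d. with a known law $\nu$ of mean zero and variance $\sigma^2\in(0,\infty)$. For $B>0$, set

$$R^*(T)=\inf_\pi\sup_{\mu\in[0,B]^K}R_\pi(T).$$

If $\nu$ has an absolutely continuous density $f$, put $\ell=-f'/f$ and $I=\mathbb E\ell(\varepsilon)^2$. Otherwise put $I=\infty$. In all cases [13, Ch. 4, Theorem 4.2],

$$I=\sup\left\{\frac{(\mathbb E\psi'(\varepsilon))^2}{\mathbb E\psi(\varepsilon)^2}:\ \psi\in C_c^1,\ \mathbb E\psi(\varepsilon)^2>0\right\}.\tag{2}$$

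When $I<\infty$, integration by parts gives $\mathbb E\ell=0$ and $\mathbb E[\varepsilon\ell]=1$. Hence

$$\mathbb E[(\varepsilon-\ell/I)\ell]=0,\qquad \mathbb E(\varepsilon-\ell/I)^2=\kappa^2/I.\tag{3}$$

In particular, $\kappa=0$ if and only if $f'(x)=-Ixf(x)$ almost everywhere, that is, if and only if $\nu$ is Gaussian.

### 2.2. The Regret Expression and Variance Reduction

**Lemma 1.** *For any arms of finite variance and any policy,*

$$R_\pi(T)=\sum_i\mathbb E[\tau_i]\Delta_i+\operatorname{Var}(\tau\cdot u)+2\,\mathbb E[M\,\tau\cdot u].\tag{4}$$

*Proof.* We have $S=\tau\cdot\mu+M$, and $\tau\cdot(\mu-u)$ is deterministic. Since $M$ is the final value of a martingale, $\mathbb EM=0$ and $\mathbb EM^2=\sum_i\mathbb E[\tau_i]\sigma_i^2$. ∎

The expression in [1, Lemma 3] consists of the first two terms of (4). Our policies make the third term negative by means of the map

$$v(x)=\frac{x}{1+|x|^2},\qquad x\in\mathbb R^K,$$

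which satisfies $|v|\le1/2$.

**Lemma 2.** *Let $\zeta$ be a random vector with $\mathbb E|\zeta|^2\le1/256$ and $\mathbb Ev(\zeta)=0$. For $y\in\mathbb R^K$, put $W=y\cdot v(y+\zeta)$ and $w=|y|^2/(1+|y|^2)$. Then $\mathbb EW\ge w/2$ and $\mathbb EW^2\le2w$.*

*Proof.* Expanding the squares gives

$$|v(x)-v(y)|^2+\Big(\frac1{1+|x|^2}-\frac1{1+|y|^2}\Big)^2=\frac{|x-y|^2}{(1+|x|^2)(1+|y|^2)}.$$

Since $y\cdot v(y)=w$, it follows that $|W-w|\le\sqrt w\,|\zeta|$. This gives $\mathbb EW^2\le(17/16)^2w$. It also gives $\mathbb EW\ge w/2$ when $|y|\ge1$, because then $w\ge1/2$.

For $|y|\le1$, we use the following bound on the second derivative of $v$:

$$\|\nabla^2v(x)\|\le\frac{6|x|}{(1+|x|^2)^2}+\frac{8|x|^3}{(1+|x|^2)^3}\le4.$$

It yields

$$|\mathbb EW-w|=\big|y\cdot\mathbb E[v(y+\zeta)-v(y)-v(\zeta)+v(0)]\big|\le4|y|^2\,\mathbb E|\zeta|\le w/2.\qquad∎$$

A *steering rule* has an integer budget vector $N$ summing to the horizon, parameters $r,\gamma,\Lambda>0$, and three stages. The first two stages follow fixed schedules.

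1. The rewards of stage 1 give an estimate $\hat u=u+\zeta$, orthogonal to $\mathbf 1$, with $\mathbb E|\zeta|^2\le r^2/256$ and $\mathbb Ev(\zeta/r)=0$.
2. The rewards of stage 2 give a statistic $h$ with $|h|\le2$, $\mathbb Eh=0$, $\mathbb Eh^2\le1$ and $\mathbb E[hM_2]\ge\gamma$. Here $M_2$ is the total noise of stage 2.
3. Stage 3 completes the play counts to the rounding of $N-\Lambda h\,v(\hat u/r)$.

We require that $4\Lambda r\le\gamma$, and that the first two stages use arm $i$ at most $N_i-\Lambda-1$ times. The second condition makes stage 3 feasible.

**Lemma 3.** *If all $\sigma_i\le\bar\sigma$, a steering rule with horizon $T$ satisfies $|\mathbb E\tau_i-N_i|\le1$ and*

$$\operatorname{Var}S\le\sum_i\mathbb E[\tau_i]\sigma_i^2-\frac{\Lambda r\gamma}{2}\,\frac{|u|^2}{r^2+|u|^2}+2\bar\sigma\sqrt{KT}\,|u|+K|u|^2.$$

*Proof.* The statistic $h$ is centered and independent of $\hat u$, which proves the first claim.

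Apply Lemma 2 with $y=u/r$ and noise $\zeta/r$, and put $U=-\Lambda rhW$. Then $S=N\cdot\mu+M+U+V$, where the rounding error satisfies $|V|\le\sqrt K|u|$.

The noise of stage 1 is uncorrelated with $U$, because $h$ is centered and independent of that stage. The noise of stage 3 has conditional mean zero given the first two stages. Therefore

$$2\,\mathbb E[MU]=-2\Lambda r\,\mathbb E[hM_2]\,\mathbb EW\le-\Lambda r\gamma w,\qquad \mathbb EU^2\le2\Lambda^2r^2w\le\Lambda r\gamma w/2.$$

Thus $\operatorname{Var}(M+U)\le\mathbb EM^2-\Lambda r\gamma w/2\le\bar\sigma^2T$. The Cauchy–Schwarz inequality bounds the contribution of $V$ by the last two terms of the claim. ∎

## 3. A KNOWN NOISE LAW

This section concerns the location model, with $K,B,\rho,\nu$ fixed.

### 3.1. Lower Bound on Regret

**Theorem 1.** *If $0<\kappa<\infty$, then*

$$\liminf_{T\to\infty}R^*(T)\ge\frac{(K-1)\rho^2}{4q(\kappa)}.$$

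*If $\nu$ is Gaussian, then $R^*(T)\to\infty$.*

The hard instances have gaps of order $1/T$. The variance of $S$ is of order $T$ and must be controlled to within $o(1)$, so we start from an exact identity.

**Lemma 4.** *Let $I<\infty$ and $Y=H(\pi(1),\dots,\pi(T);\varepsilon_1,\dots,\varepsilon_T)$, where $H$ is $C^1$ in the noise variables with bounded gradient. For $d\in\mathbb R^K$, the function $s\mapsto\mathbb E_{\mu+sd}Y$ is locally absolutely continuous, with derivative*

$$\mathbb E_{\mu+sd}\Big[Y\sum_td_{\pi(t)}\ell(\varepsilon_t)-\sum_td_{\pi(t)}\frac{\partial H}{\partial\varepsilon_t}\Big].$$

*Proof.* Summing over action sequences $i=(i_t)$ and integrating over rewards,

$$\mathbb E_\mu Y=\sum_i\int H\big(i;(x_t-\mu_{i_t})_t\big)\,Q(i,x)\prod_tf(x_t-\mu_{i_t})\,dx.$$

Here $Q\in[0,1]$ is the product of the policy's action probabilities, which does not depend on $\mu$. The integrand is locally absolutely continuous along lines in $\mu$. Differentiate it and apply Fubini's theorem. This is justified because $H$ grows at most linearly and $\int(1+|x|)(f+|f'|)<\infty$. ∎

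*Proof of Theorem 1.* Fix $x>0$ and $\delta\in(0,1)$. Put $\theta=x/T$ and $b=1-1/K$.

*Step 1: instances and notation.* Let $d_j$ be the $j$th unit vector minus $\mathbf 1/K$. Let $\varphi$ be a $C^1$ probability density supported in $(B/3,2B/3)$, and write

$$\langle Y\rangle_{j,s}=\int\varphi(z)\,\mathbb E_{z\mathbf 1+sd_j}[Y]\,dz,\qquad0\le s\le\theta.$$

For large $T$ these instances lie in $[0,B]^K$. At $s=0$ they do not depend on $j$, and we write $\langle Y\rangle_0$.

Choose functions $\psi$ and $\chi$ of mean zero under $\nu$, each a constant plus a smooth compactly supported function, that are within $\delta$ in $L^2(\nu)$ of $\ell$ and of $\varepsilon-\ell/I$, respectively. Define

$$c_{tj}=\mathbb 1\{\pi(t)=j\}-\tfrac1K,\qquad D_j=\sum_tc_{tj},\qquad Z_j=\sum_tc_{tj}\psi(\varepsilon_t),$$

$$A=\sum_t\chi(\varepsilon_t),\qquad L=\sum_t\ell(\varepsilon_t).$$

As vectors indexed by $j$, they satisfy $|c_t|^2=b$, $|D|^2\le bT^2$ and $\sum_jD_j=0$. The martingales $A$ and $Z_j$ have bounded increments, so their $L^4$ norms are $O(\sqrt T)$.

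All estimates below are uniform in the policy and in $j,z,s$. Constants multiplying $\delta$ or $\sqrt\delta$ do not depend on $\delta$, while other constants may. We write $\approx$ for equality up to $O(\delta T^2)+O(T^{3/2})$.

By (4), the regret at $z\mathbf 1+\theta d_j$ equals

$$\rho\theta(bT-\mathbb ED_j)+\theta^2\operatorname{Var}D_j+2\theta\,\mathbb E[MD_j].\tag{5}$$

By Lemma 4 and Cauchy–Schwarz, the $s$-derivative of $\mathbb ED_j$ is $O(T^{3/2})$. The $s$-derivatives of $\mathbb ED_j^2$ and $\mathbb E[AD_jZ_j]$ are $O(T^{5/2})$. As $s$ ranges over $[0,\theta]$, therefore,

$$\mathbb ED_j\ \text{changes by }O(\sqrt T),\qquad \operatorname{Var}D_j\ \text{and}\ \mathbb E[AD_jZ_j]\ \text{change by }O(T^{3/2}).\tag{6}$$

*Step 2: the covariance term.* Let $F_j(s)=\langle MD_j\rangle_{j,s}$. Lemma 4 gives

$$F_j'(s)=\Big\langle MD_j\sum_tc_{tj}\ell(\varepsilon_t)\Big\rangle_{j,s}-\langle D_j^2\rangle_{j,s}.$$

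Replace the inner sum by $Z_j$, and then $M$ by $A+L/I$. Each replacement changes one factor by at most $\delta\sqrt T$ in $L^2$, and $|D_j|\le T$. Hence

$$F_j'(s)\approx\langle AD_jZ_j\rangle_{j,s}+I^{-1}\langle LD_jZ_j\rangle_{j,s}-\langle D_j^2\rangle_{j,s}.\tag{7}$$

Now apply Lemma 4 to $D_jZ_j$ in the direction $\mathbf 1$, and integrate by parts in $z$:

$$\langle LD_jZ_j\rangle_{j,s}=\Big\langle D_j\sum_tc_{tj}\psi'(\varepsilon_t)\Big\rangle_{j,s}-\int\varphi'(z)\,\mathbb E_{z\mathbf 1+sd_j}[D_jZ_j]\,dz.$$

The integral is $O(T^{3/2})$. The inner sum equals $D_j\,\mathbb E\psi'$ plus a martingale of $L^2$ norm $O(\sqrt T)$, and $\mathbb E\psi'=\mathbb E[\psi\ell]=I+O(\delta)$. So the last two terms of (7) cancel up to the allowed error. With (6), this gives $F_j'(s)\approx\langle AD_jZ_j\rangle_0$.

Average (5) over $z$ and $j$. Since $\sum_jD_j=0$, the terms $F_j(0)$ and $\langle D_j\rangle_0$ sum to zero. The average regret is thus

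$$\rho bx+\frac{\theta^2}{K}\int\varphi(z)\Big(y_z^2+2\,\mathbb E_{z\mathbf 1}[A\,D\cdot Z]\Big)dz+O(\delta)+o(1),\tag{8}$$

where $y_z^2=\mathbb E_{z\mathbf 1}|D-\mathbb E_{z\mathbf 1}D|^2\le bT^2$.

*Step 3: the largest possible variance reduction.* We work at $\mu=z\mathbf 1$. By (3),

$$\mathbb E[\chi\psi]=O(\delta),\qquad\mathbb E\chi^2\,\mathbb E\psi^2=\kappa^2+O(\delta).$$

In particular, $\mathbb E[AZ]=\mathbb E[\chi\psi]\,\mathbb ED=O(\delta T)$.

Let $A^{(t)}$ and $Z^{(t)}$ denote the partial sums. The expected increment of $(A^{(t)})^2|Z^{(t)}|^2$ at step $t+1$ is

$$b\,\mathbb E(A^{(t)})^2\,\mathbb E\psi^2+\mathbb E|Z^{(t)}|^2\,\mathbb E\chi^2+4\,\mathbb E[A^{(t)}c_{t+1}\cdot Z^{(t)}]\,\mathbb E[\chi\psi]+O(\sqrt t+1).$$

This equals $2bt\kappa^2+O(\delta t)+O(\sqrt t+1)$. Summing over $t$ gives $\mathbb E[A^2|Z|^2]\approx b\kappa^2T^2$.

Write $D=(D-\mathbb ED)+\mathbb ED$ and apply Cauchy–Schwarz to the first part:

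$$y_z^2+2\,\mathbb E[A\,D\cdot Z]\ge y_z^2-2\kappa\sqrt b\,Ty_z-\big(O(\sqrt\delta)+o(1)\big)T^2.$$

Since $0\le y_z\le\sqrt b\,T$, the first two terms on the right sum to at least $-bq(\kappa)T^2$.

Insert this in (8), let $T\to\infty$, and then let $\delta\to0$. For every $x>0$ we obtain

$$\liminf_{T\to\infty}R^*(T)\ge\rho bx-\frac{b\,q(\kappa)}{K}x^2.$$

If $\kappa>0$, take $x=\rho K/(2q(\kappa))$. If $\kappa=0$, let $x\to\infty$. ∎

### 3.2. A Risk-Averse Learning Algorithm

Let $\nu$ be non-Gaussian. Fix $0<k<\kappa$ and put $\omega^2=\sigma^2/(1+k^2)$, so that $\omega^2>1/I$.

For a block of $m$ rewards $Y_j=\mu_i+\varepsilon_j$ from one arm, define

$$a=\mathbb E\Big[\sum_{j\le m}\varepsilon_j\ \Big|\ Y_2-Y_1,\dots,Y_m-Y_1\Big],\qquad\tilde\mu=\bar Y-a/m.$$

The differences do not involve $\mu_i$, so the player can compute both statistics. The second is the Pitman estimator. It is unbiased, and it has the smallest mean squared error among shift-equivariant estimators, since each of these is $\bar Y$ minus a function of the differences.

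**Lemma 5** (cf. [10])**.** *There is an $m$ such that $m\operatorname{Var}\tilde\mu\le\omega^2$ and $\mathbb Ea^2\ge mk^2\omega^2$.*

*Proof.* By (2), there is $\psi\in C_c^1$ with $\mathbb E\psi^2<\omega^2$ and $\mathbb E\psi'=1$. The equivariant estimator

$$\bar Y+\frac1m\sum_j\big(\psi(Y_j-\bar Y)-\mathbb E\psi\big)$$

has error $m^{-1}\sum_j(\psi(\varepsilon_j)-\mathbb E\psi)+\bar\varepsilon\,\eta_m$. Here $\eta_m$ is bounded, and it tends to zero in probability by the uniform continuity of $\psi'$ and the law of large numbers. The variables $m\bar\varepsilon^2$ are uniformly integrable. So $m$ times the mean squared error tends to $\operatorname{Var}\psi<\omega^2$, which proves the first claim.

The second claim follows from the orthogonal decomposition $m\sigma^2=\mathbb Ea^2+m^2\operatorname{Var}\tilde\mu$. ∎

**The steering rule.** Fix this $m$. Let $N$ be a budget with sum $T'$ and with $n=\min_iN_i$ large.

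In stage 1, play $\lceil n/(4m)\rceil$ blocks of each arm. Average the Pitman estimates of each arm, and project the resulting vector orthogonally to $\mathbf 1$. Then $\mathbb E|\zeta|^2\le4K\omega^2/n$, so we may take $r=32\omega\sqrt{K/n}$. The coordinates of $v(\zeta/r)$ are exchangeable and sum to zero, so $\mathbb Ev(\zeta/r)=0$.

In stage 2, play $\lceil N_i/(4m)\rceil$ blocks of arm $i$. Let $\hat M$ be the sum of the statistics $a$ over these blocks, and put $h=\operatorname{sgn}\hat M-\mathbb E\operatorname{sgn}\hat M$. The conditional expectation of $M_2$ given all within-block differences is $\hat M$. By the central limit theorem and Lemma 5, for large $T'$,

$$\mathbb E[hM_2]=\mathbb E|\hat M|\ge\tfrac12\sqrt{\operatorname{Var}\hat M}\ge\tfrac14k\omega\sqrt{T'}=:\gamma.$$

Take $\Lambda=n\min\{k,1\}/512$. Since $Kn\le T'$, we have $4\Lambda r\le\gamma$. The first two stages use arm $i$ at most $N_i/2+2m$ times, so the rule is feasible for large $n$. The variance reduction in Lemma 3 is

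$$\mathcal G=g\sqrt{KnT'}\,\frac{|u|^2}{|u|^2+2^{10}K\omega^2/n},\qquad g=\frac{\omega^2\min\{k,k^2\}}{128}.\tag{9}$$

**The budget.** When the means are far apart, the budget must favor the best arm without adding much variance. We achieve this by averaging a softmax over many scales, in the manner of a logarithmic cut-off.

For parameters $\alpha\in(0,1/4]$ and $J>0$, let

$$p(x)=\frac\alpha K\mathbf 1+\frac{1-\alpha}{J}\int_{K/\alpha}^{e^JK/\alpha}\operatorname{sm}(\beta x)\,\frac{d\beta}{\beta},\qquad\operatorname{sm}_i(x)=\frac{e^{x_i}}{\sum_je^{x_j}}.$$

The map $p$ has bounded first and second derivatives and commutes with permutations. It is unchanged by adding multiples of $\mathbf 1$ to $x$, and $p(0)=\mathbf 1/K$. For $\mu\in[0,B]^K$,

$$\max_i\mu_i-p(\mu)\cdot\mu\le\alpha(B+1),\qquad|\nabla p(\mu)^{\mathsf T}u|\le2/J.\tag{10}$$

The first bound holds because an arm with gap $\Gamma$ contributes at most $\Gamma e^{-\beta\Gamma}\le1/\beta$ to the softmax loss.

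For the second bound, the Jacobian of $\operatorname{sm}$ is symmetric and annihilates $\mathbf 1$. Therefore

$$\big(\nabla_\mu\operatorname{sm}(\beta\mu)\big)^{\mathsf T}u=\beta\,\partial_\beta\operatorname{sm}(\beta\mu).$$

Its integral against $d\beta/\beta$ is a difference of two probability vectors.

**The policy.** In a pilot phase, play each arm $n_0=\lceil\alpha T/K\rceil$ times, obtaining sample means $\mu+e$. Put $T'=T-Kn_0$. On the remaining plays, run the steering rule with $N$ equal to the rounding of $T'p(\mu+e)$. This policy is deterministic.

**Theorem 2.** *Let $\nu$ be non-Gaussian and $0<k<\kappa$. There are $\alpha,J,T_0,C$, depending only on $\nu,k,K,B,\rho$, such that for all $T\ge T_0$ and $\mu\in[0,B]^K$ the policy satisfies*

$$R_\pi(T)\le\frac{10^7K^2\rho^2}{q(k)}.$$

*Moreover, $R_\pi(T)<0$ whenever $|u|>C/T$.*

*Proof.* All asymptotic estimates are uniform in $\mu\in[0,B]^K$. We always have $n\ge\alpha T'/K-1$, so the steering rule is valid for large $T$.

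Let $M_0$ be the total noise of the pilot, and put $G=T'p(\mu+e)\cdot u$. Since $p$ is Lipschitz, $\operatorname{Var}G=O(T|u|^2)$. By Lemma 3, the conditional mean of $S$ given the pilot is a constant plus $M_0+G+O(|u|)$. The law of total variance and Lemma 3 then give

$$R_\pi(T)\le\rho\big(T\max_i\mu_i-\mathbb ES\big)+\operatorname{Var}G+2\operatorname{Cov}(M_0,G)-\mathbb E\mathcal G+O(\sqrt T|u|).\tag{11}$$

*Case 1: $|u|\ge T^{-1/3}$.* By (10), the first term of (11) is at most $\rho\alpha(2B+1)T+o(T)$. Taylor's formula gives

$$G=T'p(\mu)\cdot u+T'e\cdot\nabla p(\mu)^{\mathsf T}u+O\big(T\min\{|e|,|e|^2\}\big).$$

The remainder has $L^2$ norm $o(\sqrt T)$, because $T|e|^2$ is uniformly integrable and $e\to0$ in probability. By (10), the standard deviation of $G$ is therefore at most $(2\sigma/J)\sqrt{KT/\alpha}+o(\sqrt T)$. Consequently,

$$\operatorname{Var}G+2\operatorname{Cov}(M_0,G)\le\Big(\frac{4\sigma^2K}{\alpha J^2}+\frac{4\sigma^2\sqrt K}{J}\Big)T+o(T).$$

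The fraction in (9) tends to one, so $\mathcal G\ge g\sqrt\alpha\,T/2$ for large $T$.

Choose $\alpha$ so small that $\alpha\big(1+\rho(2B+1)\big)<g\sqrt\alpha/2$. Then choose $J$ so large that the coefficient of $T$ in the last display is at most $\alpha$. With these choices, (11) is negative for large $T$.

*Case 2: $|u|\le T^{-1/3}$.* The first term of (11) is at most $2\rho T|u|$.

By exchangeability, $\mathbb E[M_0p(e)]$ is a multiple of $\mathbf 1$, and so it is orthogonal to $u$. Also $p(\mu+e)=p(u+e)$, and

$$p(u+e)-p(e)-p(u)+p(0)=O(|u||e|).$$

These facts give $\operatorname{Cov}(M_0,G)=O(T|u|^2)$. Hence, for large $T$,

$$R_\pi(T)\le3\rho T|u|-\mathbb E\mathcal G.$$

Since $p(u+e)\to\mathbf 1/K$ in probability, the event $n\ge T/(2K)$ eventually has probability at least $1/2$. Put $x=T|u|$ and $c=2^{11}K^2\omega^2$. Using (9) on this event,

$$\mathbb E\mathcal G\ge\frac g4\,\frac{x^2}{x^2/T+c}\ge\frac g8\min\{T,x^2/c\}.$$

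If the minimum is $T$, the regret is negative for large $T$, since $x\le T^{2/3}$. Otherwise,

$$R_\pi(T)\le3\rho x-\frac{gx^2}{8c}\le\frac{18\rho^2c}{g}=\frac{18\cdot2^{18}K^2\rho^2}{\min\{k,k^2\}}\le\frac{10^7K^2\rho^2}{q(k)},$$

where we used $q(k)\le2\min\{k,k^2\}$. The quadratic in $x$ is negative for $x>24\rho c/g$. ∎

Letting $k\uparrow\kappa$ gives the upper bound in (1). The lower bound for $\kappa=\infty$ holds because every policy has zero regret when all means are equal. This completes the proof of (1).

## 4. UNKNOWN NOISE LAWS

In the location model the best arm is the one with the highest mean. We now allow unknown and unequal variances, so that arms with different means can tie in mean-variance.

Given positive constants $c_2,c_4,c_8,B_0$, let $\mathcal C$ be the class of instances satisfying the following conditions.

- Each arm is symmetric about its mean, with fourth cumulant at least $c_4$ and eighth central moment at most $c_8$.
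- For all $i,j$, we have $|\mu_i-\mu_j|\le B_0$ and $|\sigma_i^2-\sigma_j^2|\le c_2|\mu_i-\mu_j|$.

The arms may have different shapes, and the player knows only the four constants.

### 4.1. Lower Bound without the Covariance Term

The trade-off described in [1] is present in this class.

**Proposition 1.** *Let $K=2$ and $c_2>\rho$, and suppose that some logistic law satisfies both moment conditions strictly. Then there is $c>0$ such that, for every $T$ and every policy, the first two terms of (4) sum to at least $cT$ on some instance in $\mathcal C$.*

*Proof.* Give arm 1 that logistic law. Let arm 2 be logistic with mean $\mu_1+\Gamma$ and variance $\sigma_1^2+\rho\Gamma+\eta$. For a small fixed $\Gamma>0$ and a small $\eta_0>0$, all instances with $|\eta|\le\eta_0$ belong to $\mathcal C$. Their mean-variance gap is $\xi_2-\xi_1=\eta$.

If $\mathbb E\tau_2\le3T/4$ at $\eta=-\eta_0$, or $\mathbb E\tau_2\ge T/4$ at $\eta=\eta_0$, then the first term is at least $\eta_0T/4$.

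Otherwise $|\partial_\eta\mathbb E\tau_2|\ge T/(4\eta_0)$ at some $\eta$. The Fisher information about $\eta$ in $T$ plays is $O(T)$ under any policy. The Cramér–Rao inequality then shows that the second term, $\Gamma^2\operatorname{Var}\tau_2$, is $\Omega(T)$. ∎

### 4.2. A Risk-Averse Learning Algorithm

**Theorem 3.** *For all $K,\rho,c_2,c_4,c_8$, there are $B_0>0$ and $C<\infty$ such that, for every $T$, some deterministic policy has $R_\pi(T)\le C$ on all of $\mathcal C$.*

*Proof.* Take $B_0\le1$. For bounded $T$, any fixed arm has bounded regret, so assume that $T$ is large. We use a steering rule with $N$ equal to the rounding of $T\mathbf 1/K$. Put $\bar\sigma=c_8^{1/8}$.

In stage 1, play each arm $\lceil T/(4K)\rceil$ times and project the sample means orthogonally to $\mathbf 1$. We may take $r=32K\bar\sigma/\sqrt T$. Since $\zeta$ is symmetric and $v$ is odd, $\mathbb Ev(\zeta/r)=0$.

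In stage 2, draw $n_2=\lceil T/(12K)\rceil$ triples from arm 1. Let $\hat M$ be the sum of $(2Y_1-Y_2-Y_3)^3$ over the triples, and put $h=\operatorname{sgn}\hat M$. By symmetry, $\mathbb Eh=0$. If $\kappa_4$ is the fourth cumulant of arm 1, then

$$\mathbb E\big[(2\varepsilon_1-\varepsilon_2-\varepsilon_3)^3(\varepsilon_1+\varepsilon_2+\varepsilon_3)\big]=(8-1-1)\kappa_4\ge6c_4.$$

Both factors have uniformly bounded moments of order $8/3$. Consider any sequence of instances with $T\to\infty$. By Lyapunov's theorem, along a subsequence $(\hat M,M_2)/\sqrt{n_2}$ converges in law to a centered Gaussian pair $(G_1,G_2)$. Its covariance is at least $6c_4$, and its variances are bounded in terms of $c_8$. Uniform integrability gives

$$\frac{\mathbb E[hM_2]}{\sqrt{n_2}}\longrightarrow\sqrt{\frac2\pi}\,\frac{\operatorname{Cov}(G_1,G_2)}{\sqrt{\operatorname{Var}G_1}}.$$

It follows that $\mathbb E[hM_2]\ge\gamma:=c'\sqrt T$ for large $T$, uniformly on $\mathcal C$, with $c'>0$ depending only on $K,c_4,c_8$.

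Take $\Lambda=\lambda T$, with a constant $\lambda\le1/(4K)$ small enough that $4\Lambda r\le\gamma$. On $\mathcal C$ we have $\Delta_i\le2(\rho+c_2)|u|$. Lemma 3 therefore gives, for large $T$,

$$R_\pi(T)\le3(\rho+c_2)T|u|-c''\min\{T,\,T^2|u|^2\},$$

where $c''>0$ does not depend on $B_0$.

Choose $B_0$ so that $3(\rho+c_2)\sqrt KB_0\le c''$. If the minimum is $T$, the right side is nonpositive. Otherwise it is at most $9(\rho+c_2)^2/(4c'')$. ∎

## 5. EXAMPLES

The table evaluates (1) for two arms with a common known noise law.

| Noise law | $\kappa^2$ | Minimax regret as $T\to\infty$ |
|---|---|---|
| Gaussian | $0$ | tends to infinity |
| Logistic | $\pi^2/9-1$ | bounded, with lower limit above $2.5\rho^2$ |
| Laplace | $1$ | bounded, with lower limit at least $\rho^2/4$ |
| Uniform, centered exponential, or nondegenerate discrete with finite variance | $\infty$ | tends to zero |

The constant $10^7$ has not been optimized, and the threshold $T_0$ in Theorem 2 may be large. We have not determined the dependence on $K$, which (1) places between $K$ and $K^2$, or the rates in the first and last rows of the table.
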